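# Understudy: Optimal Deadline-Averaged Regret Exponents for Cloud Configuration under Moving Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tuner for a recurring cloud job must learn how fast each configuration is, follow moving prices, and keep the job within its deadline. The Accordia paper stated that Gaussian-process UCB does all three with regret $\tilde O(\sqrt T)$ over $T$ runs. We show that no algorithm can guarantee this, and we determine what is possible instead.

Suppose that the catalog is finite, the speed function has bounded norm for the squared exponential kernel, and a small grid of configurations is known to meet the deadline. Regret is averaged over a random deadline that is independent of the prices and whose inverse has bounded density. If prices are linear in $m$ resources and $M$ missed deadlines are allowed in expectation, with $1\le M\le\varepsilon T$, then the minimax regret is
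$$\min\{T^{2m/(3m+1)},\ T/\sqrt M\}$$
up to a factor $T^{o(1)}$. Our algorithm, Understudy, attains the first term and with high probability misses no deadline. With two priced resources the exponent is $4/7$, and the lower bound already holds for a regular grid of machine sizes, two machine families and linearly drifting prices. Under Accordia's Gaussian-process prior with a fixed deadline, Understudy's upper bounds remain valid, and we prove that $2/3$ is the optimal exponent for unrestricted prices.

## CCS CONCEPTS

• **Computer systems organization → Cloud computing**; • **Theory of computation** → *Online learning theory*.

## KEYWORDS

Cloud configuration, Spot prices, Safe exploration, Gaussian-process bandits, Minimax regret

## 1 INTRODUCTION

A job that runs every day gives its owner many chances to find a better cloud configuration. Accordia [1] formulates this search as a bandit problem. Configuration $x$ has an unknown speed $f(x)$ and costs $p_t(x)$ per unit time in run $t$. The tuner maximizes the work per dollar $f(x)/p_t(x)$, subject to $f(x)\ge h$, where $1/h$ is the deadline. Theorem 4.2 of [1] states that, with high probability, the regret against the best feasible configuration of each run is $\tilde O(\sqrt T)$ and no deadline is missed.

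The proof of that statement has a gap. The algorithm may only choose configurations whose *lower* confidence bound is at least $h$ (Eq. (9) of [1]). The proof treats the optimum as such a configuration after checking its *upper* confidence bound (Eq. (14) of [1]). The gap matters because a cheap configuration is often only just fast enough. It cannot be run until it has been certified, so the evidence must come from other configurations. Meanwhile the prices move and a different borderline configuration becomes the best one.

In this paper, we determine the cost of this effect. The answer depends on how prices can move, as shown in Table 1.

**Table 1: Optimal Rates**

| Price class | Rate $\Psi_T$ |
|---|---|
| Linear in $m$ resources | $T^{2m/(3m+1)}$ |
| Total variation at most $V$, where $T^{-1/2}\le V\le T^{1/3}$ | $V^{1/5}T^{3/5}$ |
| Unrestricted | $T^{2/3}$ |

Our results for the squared exponential kernel are as follows. The upper bounds assume a small grid of configurations known to be feasible. For Understudy, an early abort mechanism can replace that grid.

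- **One algorithm attains every rate.** Understudy has regret $\Psi_TT^{o(1)}$ without knowing the price class, and with high probability it misses no deadline. This holds for speed functions of bounded norm with a random deadline. It also holds for a Gaussian-process prior with a fixed deadline and a catalog of polynomial size (Corollary 4.4).
- **The rates are optimal, even if many misses are allowed.** With a random deadline and a budget of $M$ misses, $1\le M\le\varepsilon T$, the minimax regret is $\min\{\Psi_T,T/\sqrt M\}$ up to $T^{o(1)}$ (Corollary 4.4, Theorems 4.5 and 5.3). With two resources, improving the exponent $4/7$ takes more than $T^{6/7}$ misses, and reaching $1/2$ takes $T^{1-o(1)}$.
- **Ordinary catalogs are hard.** With a random deadline, the rate for $m\ge2$ resources is attained by a regular grid of machine sizes offered in two families. The mesh and the differences between the families shrink with $T$ (Theorem 5.4).
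- **The guarantee of [1] cannot be restored in its own model.** Under the Gaussian-process prior, there are prices, announced in advance, for which regret plus misses is $\Omega(T^{2/3})$ for every algorithm (Theorem 5.5).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents Understudy and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 RELATED WORK

CherryPick [2] applies Bayesian optimization to cloud configuration at fixed prices. Accordia [1] adds moving prices and early abort, and we take the problem from it. Without a deadline, known prices act as a context, and the GP-UCB analysis [3, 4] gives regret $\tilde O(\sqrt T)$ for the squared exponential kernel. Sharper unconstrained bounds are given in [5, 6].

Safe Bayesian optimization forbids infeasible evaluations. SafeOpt [7] converges to the best point that is reachable from a safe seed. GoOSE [8] evaluates safe points in order to certify a candidate proposed by an optimistic rule. It is the closest antecedent of our algorithm. Amani et al. [9] bound the cumulative regret for a fixed objective by exploring the seed first, assuming slack at the optimum. Hübotter et al. [10] study how observations inside a safe set reduce uncertainty outside it.

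For safe linear bandits, Amani et al. [11] obtain $\tilde O(T^{2/3})$ regret on convex action sets. Pacchiano et al. [12] obtain $\tilde O(\sqrt T)$ on changing star-convex sets, where an uncertain action can be moved slightly towards a safe one. A catalog of machines offers no such move. Other work bounds the summed size of the violations [13, 14], or counts unsafe pulls in terms of fixed gaps [15]. We assume neither convexity nor gaps. To our knowledge, no earlier work determines how the regret under a hard constraint depends on price movement.

Several of our tools are borrowed. Averaging over the deadline is a form of smoothed analysis [16]. Lemma 4.2 is an eluder-dimension argument [17]. The use of unit balls in Lemma 3.1 goes back to Dudley [18], and Lemma 4.3 is a stable extrapolation estimate in the spirit of [19]. The scales in Theorem 5.4 are those of the convex hull of the lattice points in a ball [20].

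## 3 ANALYTICAL MODEL FOR UNDERSTUDY

### 3.1 Online Selection Problem with a Deadline

Let $\mathcal X$ be a finite catalog and $f:\mathcal X\to\mathbb R$ the unknown speed. The tuner knows the horizon $T\ge3$ and the threshold $h>0$. As in [1], $x$ is *feasible* if $f(x)\ge h$. The tuner is also given a *seed* $\mathcal X_0\subseteq\mathcal X$ of feasible configurations.

The prices $p_t:\mathcal X\to[1,P]$ form a deterministic sequence. In round $t$, the tuner sees $p_t$, starts a configuration $x_t$, and observes $f(x_t)$ plus independent $N(0,1)$ noise. A full run earns $r_t=f(x_t)/p_t(x_t)$. It is a *miss* if $x_t$ is infeasible.

If early abort is available, the tuner may turn a run into a *trial*. A trial gives the same observation, earns $r_t=0$, and is never a miss. This idealizes aborting the job and completing it on a fast machine. All of our lower bounds allow trials.

Let $r_t^*$ be the maximum of $f/p_t$ over the feasible configurations, or $0$ if there are none. We write $M_T$ for the number of misses and define the dynamic regret as
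$$R_T=\sum_{t=1}^T(r_t^*-r_t)_+ .\tag{1}$$
The positive part prevents a miss from cancelling the regret of other rounds.

### 3.2 Two Models of Uncertainty

Let $k$ be a kernel with $k(x,x)=1$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space. The *SE kernel* is $k(x,x')=e^{-|x-x'|^2/2}$. When we use it, $\mathcal X$ lies in the ball of radius $A$ about the origin of $\mathbb R^d$.

**Model A (random deadline).** The function $f$ is fixed and $\|f\|_k\le B$. The threshold $h$ is drawn once from a density bounded by $\rho$. The seed is feasible almost surely.

**Model B (Gaussian-process prior).** The threshold is fixed and $f\sim GP(0,k)$. Some $x^\circ\in\mathcal X$ satisfies $k(\cdot,x^\circ)\ge1/\rho$, which holds for the SE kernel with $\rho=e^{2A^2}$. Performance is measured on the event that the seed is feasible, so we put $R_T=M_T=0$ outside that event.

In both models,
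$$f(x)-h=f_\circ(x)+\xi\,\chi(x),\qquad \chi\ge1,\tag{2}$$
where $\chi$ is deterministic, and the scalar $\xi$ is independent of $f_\circ$ and has density at most $\rho$. In Model A, take $\xi=-h$ and $\chi=1$. In Model B, take $\xi=f(x^\circ)/\rho$ and $\chi=\rho k(\cdot,x^\circ)$.

**Remark 1.** *Some averaging is necessary. If both $f$ and $h$ are adversarial, the best configuration can lie within $T^{-1/2}$ of the threshold. Lemma 5.1 below then makes regret plus misses linear in $T$, even at fixed prices.*

### 3.3 Measuring Price Movement

Prices are *linear in $m$ resources* if $p_t(x)=\langle w_t,\psi(x)\rangle$ with $w_t,\psi(x)\in[0,P]^m$. Here $\psi(x)$ lists the billed amounts, such as cores and memory. The *total variation* of a price sequence is $\sum_t\|p_{t+1}-p_t\|_\infty$.

A single quantity handles all price classes. For $0<c\le1$, say that a set $S\subseteq\mathcal X$ *captures* the pair $(y,t)$ if
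$$y\in S\subseteq\{x:\ p_t(x)\le p_t(y)+c\}.$$
Let $L(c)$ be the least $L$ for which some random set captures each pair with probability at least $1/L$. Define
$$\Phi_T=\sup_{0<c\le1}\min\Big\{\sqrt{cL(c)T},\ c^{1/3}T^{2/3}\Big\}.\tag{3}$$
Since $L(1)\ge1$, we always have $\sqrt T\le\Phi_T\le T^{2/3}$.

**Lemma 3.1.** *For $m$ resources, $L(c)\le C_{m,P}\,c^{-(m+1)/2}$. For total variation at most $V$, $L(c)\le(3P/c)(1+3V/c)$. Consequently $\Phi_T=O(\Psi_T)$ in each row of Table 1.*

The proof is in Appendix A.

## 4 DESIGN DETAILS OF UNDERSTUDY

### 4.1 Insights of the Approach

Suppose that an attractive configuration has uncertainty $b$ and cannot yet be certified. Understudy runs a stand-in: the best certified configuration that is almost as uncertain. There can be only about $b^{-2}$ such runs.

The difficulty is that the stand-in may be worse by some amount $c$. In that case, the attractive configuration is poorly predicted by all the faster configurations that cost at most $c$ more. We show that this happens at only about $L(c)$ positions of the deadline, and at only about $1/c$ positions for any one round. Each position has width about $b$. The expected loss is therefore about
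$$\min\{c/b^2,\ cL(c)/b,\ bT\},$$
and maximizing over $b$ and $c$ leads to (3). The next subsection makes this precise.

### 4.2 The Algorithm and Its Regret

Let $\mu_t$ and $\sigma_t$ be the Gaussian-process posterior mean and standard deviation before round $t$. We use the standard identity
$$\sigma_t(x)=\max\Big\{g(x):\ \|g\|_k^2+\sum_{s<t}g(x_s)^2\le1\Big\}.\tag{4}$$
It gives $T^{-1/2}\le\sigma_t\le1$, where the lower bound follows by taking $g$ proportional to $k(\cdot,x)$.

Let $\gamma\ge1$ be the maximum of $\frac12\log\det(I+K)$ over the kernel matrices $K$ of $T^2$ points, with repetitions allowed. By [3, Lemmas 5.3 and 5.4], every tuner satisfies
$$\sum_{t\le T}\sigma_t(x_t)^2\le3\gamma .\tag{5}$$
For the SE kernel, $\gamma=O(\log^{d+1}T)$ [3, Theorem 5].

Set $\beta=B+\sqrt{2\gamma+4\log T}$ in Model A, and $\beta=\sqrt{2\log(|\mathcal X|T^3)}$ in Model B. Then the event
$$\mathcal E=\{|f(x)-\mu_t(x)|\le\beta\sigma_t(x)\ \text{ for all }x\text{ and all }t\le T\}$$
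has probability at least $1-T^{-2}$. In Model A this is the self-normalized bound of [21]. In Model B it is a union bound over Gaussian tails. Taking $t=1$ shows that $|f|\le\beta$ on $\mathcal E$.

Call $x$ *certified* if it is in the seed or $\mu_t(x)-\beta\sigma_t(x)\ge h$. Call it *plausible* if it is in the seed or $\mu_t(x)+\beta\sigma_t(x)\ge h$. Its *score* is $u_t(x)=(\mu_t(x)+\beta\sigma_t(x))/p_t(x)$.

> **Algorithm 1** Understudy, round $t$
>
> **Input:** a tolerance $\kappa\ge\sqrt{20\gamma}$.
> 1. List the plausible configurations $z_1,z_2,\dots$ in order of non-increasing score.
> 2. Let $s_j=\max_{i\le j}\sigma_t(z_i)$.
> 3. Run the first $z_j$ that is certified and satisfies $\sigma_t(z_j)\ge s_j/\kappa$.
> 4. If there is none, make a trial of a configuration that maximizes $\sigma_t$.

Section 4.3 gives a condition under which line 4 is never reached.

**Theorem 4.1.** *In either model, Understudy misses no deadline with probability at least $1-T^{-2}$, and*
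$$\mathbb E R_T\le C\beta^2\gamma^2\kappa^2(\log T)^3\,\Phi_T,$$
*where $C$ depends only on $\rho$ and $P$.*

We need the following lemma, proved in Appendix B. A *dyadic* number is one of $1,\frac12,\frac14,\dots$.

**Lemma 4.2.** *Let $20\gamma<T$ and $\kappa^2\ge20\gamma$, and let $b\ge T^{-1/2}$ be dyadic. Suppose that points $y_1,\dots,y_n$ and functions $g_1,\dots,g_n$ satisfy $\|g_i\|_k\le1$, $g_i(y_i)>b/2$, and $|g_i(y_j)|\le b/\kappa$ for all $j<i$. Then $n\le20\gamma$.*

*Proof of Theorem 4.1.* We have $R_T\le2T\|f\|_\infty$ and $\mathbb E\|f\|_\infty^2=O(\beta^2)$. So the regret bound is trivial if $20\gamma\ge T$, and by Cauchy–Schwarz the complement of $\mathcal E$ contributes $O(\beta)$. From now on we work on $\mathcal E$ with a feasible seed. Every certified configuration is then feasible, so there is no miss. Every feasible configuration is listed, and all listed scores lie in $(0,3\beta]$.

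*First, we define an obstruction that does not depend on the algorithm.* Fix $f_\circ$ and write $\Delta_\xi=f_\circ+\xi\chi$ for the margin in (2). Call $(\xi,t)$ *$(b,c)$-critical* if there are $y\in\mathcal X$ and $g$ with $\|g\|_k\le1$ such that
$$|\Delta_\xi(y)|\le2\beta b,\qquad g(y)>b/2,\tag{6}$$
$$|g(x)|\le b/\kappa\quad\text{whenever }\Delta_\xi(x)\ge2\beta b\text{ and }p_t(x)\le p_t(y)+c.\tag{7}$$

*Second, we show that every costly round is critical.* Drop the subscript $t$ from $u,\mu,\sigma,p$. Suppose that the algorithm runs $z_l$. If it makes a trial, let $l$ be one more than the length of the list and put $u(z_l)=0$. Since $r_t^*\le u(z_1)$, the regret of the round is at most
$$D_t+2\beta\sigma(x_t),\qquad\text{where } D_t=u(z_1)-u(z_l).\tag{8}$$

Suppose $D_t>0$. The numbers $s_1\le\dots\le s_{l-1}$ lie in at most $J=1+\log_2T$ bins $(b/2,b]$, with $b\ge T^{-1/2}$ dyadic. The indices in each bin form an interval. By telescoping, one such interval $\{i,\dots,i'\}$ has
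$$u(z_i)-u(z_{i'+1})\ge D_t/J.$$
Let $b$ be the top of its bin, and choose a dyadic $c$ with $3\beta c\le D_t/J<6\beta c$. Give the round the *label* $(b,c)$. Lines 3 and 4 both ensure that
$$\sigma(x_t)>b/(2\kappa).\tag{9}$$

Put $y=z_i$. As $i$ is the first index in its bin, $\sigma(y)=s_i\in(b/2,b]$. Hence $y$ is not certified, because line 3 would otherwise have accepted it. Both $h$ and $f(y)$ lie in its confidence interval, so $|f(y)-h|\le2\beta b$. Let $g$ attain the maximum in (4) at $y$. Then (6) holds, and $|g|\le\sigma$ everywhere.

Now let $f(x)\ge h+2\beta b$ and $p(x)\le p(y)+c$. Since $y$ is not certified, $\mu(y)+\beta\sigma(y)<h+2\beta b$. Therefore
$$u(x)\ge\frac{f(x)}{p(x)}>u(y)\frac{p(y)}{p(y)+c}\ge u(y)-3\beta c\ge u(z_{i'+1}).$$
So $x=z_j$ for some $j\le i'$, and $\sigma(x)\le b$. It follows that $\mu(x)-\beta\sigma(x)\ge f(x)-2\beta b\ge h$, which means that $x$ is certified. Line 3 passed over it, so $\sigma(x)<s_j/\kappa\le b/\kappa$. This proves (7). Thus a round with label $(b,c)$ is $(b,c)$-critical.

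*Third, we show that critical values of $\xi$ are rare.* Take $(b,c)$-critical pairs $(\xi_1,t_1),\dots,(\xi_n,t_n)$ with $\xi_{i+1}\ge\xi_i+4\beta b$, and let $y_i,g_i$ be their witnesses. By the definition of $L(c)$, some set captures at least $n/L(c)$ of the pairs $(y_i,t_i)$. If $j<i$ are both captured, then
$$p_{t_i}(y_j)\le p_{t_i}(y_i)+c,\qquad \Delta_{\xi_i}(y_j)\ge\Delta_{\xi_j}(y_j)+4\beta b\ge2\beta b .$$
By (7), $|g_i(y_j)|\le b/\kappa$. Lemma 4.2 applied to the captured indices gives $n\le20\gamma L(c)$.

Intervals of length $8\beta b$ around a maximal separated family cover all critical values. Since $\xi$ is independent of $f_\circ$,
$$\Pr\{(\xi,t)\text{ is critical for some }t\}\le160\rho\beta\gamma\, bL(c).\tag{10}$$
The same argument applies to the price sequence consisting of round $t$ alone. This sequence has variation zero, so Lemma 3.1 gives
$$\Pr\{(\xi,t)\text{ is critical}\}\le480P\rho\beta\gamma\, b/c\qquad\text{for each }t.\tag{11}$$

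*Finally, we sum over the labels.* Let $n_{b,c}$ be the number of rounds with label $(b,c)$, set to zero outside the event on which we work. By (5) and (9), $n_{b,c}\le12\gamma\kappa^2/b^2$. We can use this bound alone, multiply it by (10), or sum (11) over $t$. Hence
$$c\,\mathbb En_{b,c}\le C\beta\gamma^2\kappa^2\min\Big\{\frac c{b^2},\ \frac{cL(c)}b,\ bT\Big\}.$$
The minimum is at most $(cL(c)/b)^{1/2}(bT)^{1/2}$ and at most $(c/b^2)^{1/3}(bT)^{2/3}$. It is therefore at most $\Phi_T$.

A round with label $(b,c)$ has $D_t<6\beta Jc$. Labels with $c<1/T$ contribute at most $6\beta J$ in total, and there are $O(\log^2T)$ other labels. By (5), the second term of (8) sums to at most $2\beta\sqrt{3\gamma T}$. Adding these contributions proves the theorem. □

**Remark 2.** *Accordia uses price forecasts. Suppose that Understudy is given forecasts in $[1,P]$, computed from past prices, with uniform error at most $T^{-1/2}$. The regrets measured at the true and forecast prices differ by at most $2\|f\|_\infty\sqrt T$. For $c\ge4T^{-1/2}$, the forecasts have capture number at most $L(c/2)$, and smaller $c$ contribute $O(\sqrt T)$ to (3). So Theorem 4.1 still holds.*

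### 4.3 Initial Configurations in Place of Early Abort

Consider the SE kernel. Fix $\omega>0$ and put $\nu=\lceil2\log T/\log\log T\rceil$. Call the seed *wide* if it contains a product $G_1\times\dots\times G_d$ in which each $G_i$ is one of the following:

- a set of $\nu+1$ points at mutual distance at least $\omega/\nu$;
- the set of all values that coordinate $i$ takes in $\mathcal X$.

For example, a grid of $o(\log^dT)$ over-provisioned configurations in a small fixed cube is wide.

**Lemma 4.3.** *For large $T$ there is $\kappa_0=T^{o(1)}$, depending only on $T,d,A,\omega$, such that every wide seed satisfies $\max_{\mathcal X}\sigma_t\le\kappa_0\max_{\mathcal X_0}\sigma_t$ in every round.*

The proof is in Appendix C. If $\kappa\ge\kappa_0$, the most uncertain seed configuration always passes the test in line 3, so no trial is made. Combining this with Theorem 4.1 and Lemma 3.1 gives the following.

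**Corollary 4.4.** *Use the SE kernel and any price class of Table 1, with $d,A,B,\rho,P,m,\omega$ fixed. In Model B, assume $|\mathcal X|\le T^{O(1)}$. In either model:*

1. *With a wide seed and $\kappa=\max\{\kappa_0,\sqrt{20\gamma}\}$, Understudy makes no trials for large $T$, and $\mathbb ER_T\le\Psi_TT^{o(1)}$.*
2. *With early abort, any seed and $\kappa=\sqrt{20\gamma}$, it has $\mathbb ER_T\le\Psi_T(\log T)^{O(1)}$.*

*In both cases it misses no deadline with probability at least $1-T^{-2}$.*

### 4.4 Extending to a Budget of Misses

Given a budget $M$, put $\theta=\sqrt{6\gamma/M}$. Call $x$ *eligible* if it is certified or $\sigma_t(x)>\theta$. Consider the rule that runs the eligible configuration with the highest score.

**Theorem 4.5.** *In Model A with a nonempty seed and $1\le M\le T$, this rule has $\mathbb EM_T\le M$ and $\mathbb ER_T\le C_{B,\rho}\,\beta\sqrt\gamma\;T/\sqrt M$.*

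*Proof.* On $\mathcal E$, a miss requires $\sigma_t(x_t)>\theta$. By (5) this happens at most $M/2$ times, so $\mathbb EM_T\le M/2+1/T\le M$.

Write $r_t^*(h)$ to show the dependence on the threshold. On $\mathcal E$, every $x$ with $f(x)\ge h+2\beta\theta$ is eligible, and the seed has positive scores. Hence $u_t(x_t)\ge r_t^*(h+2\beta\theta)$, and the regret of the round is at most
$$r_t^*(h)-r_t^*(h+2\beta\theta)+2\beta\sigma_t(x_t).$$
The function $r_t^*$ is non-increasing with values in $[0,B]$, so the difference has expectation at most $2\beta\theta B\rho$. Sum over $t$ and apply (5). The complement of $\mathcal E$ contributes at most $2B/T$. □

## 5 LOWER BOUNDS

Throughout this section the kernel is SE. The tuner may be randomized, may use trials, and knows all prices in advance.

### 5.1 Two Machine Families

**Lemma 5.1.** *Let $f_0$ and $f_1$ agree on a set $U$ and differ by at most $b$ elsewhere. Fix $h$ and an initial segment of rounds. Let $W$ count the rounds of this segment that start a configuration outside $U$. If $nb^2\le1$, then*
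$$\mathbb E_0W+\mathbb E_1(n-W)_+\ge n/8 .$$

*Proof.* Suppose $\mathbb E_0W<n/8$. Then $\Pr_0\{W\ge n/2\}\le1/4$. By the chain rule, the relative entropy between the two laws of the segment is at most $b^2\mathbb E_0W/2\le1/16$. By Pinsker's inequality, their total variation distance is below $1/4$. So $\Pr_1\{W<n/2\}\ge1/2$, and $\mathbb E_1(n-W)_+\ge n/4$. □

Our instances for Model A offer each machine size $z\in Z$ in two families $s\in\{0,1\}$. Family 1 costs slightly more and may be slightly faster. Let $\mathcal X=Z\times\{0,1\}$, and let $F(z)=e^{-|z-o|^2/2}$ for some center $o$. Put
$$f_0(z,s)=F(z),\qquad f_1(z,s)=(1+bs)F(z),\qquad p_t(z,s)=(1+cs)\pi_t(z),\tag{12}$$
where $0<b\le1$, $0<c\le1/20$ and $1\le\pi_t\le8$. Both functions are combinations of $k(\cdot,(o,0))$ and $k(\cdot,(o,1))$. Their squared norms are at most $5/(1-e^{-1/2})<16$.

Call $z$ *exposed* in round $t$ if
$$\frac{F(z')}{\pi_t(z')}\le(1-4c)\frac{F(z)}{\pi_t(z)}\qquad\text{for all }z'\in Z\text{ with }F(z')>F(z).$$
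The *window* of $z$ is the interval $(F(z),(1+b)F(z)]$.

**Lemma 5.2.** *In (12), suppose that the seed is nonempty and feasible under $f_0$, and that $nb^2\le1$. Suppose that, with probability at least $q$, $h$ lies in the window of some $z$ that has $F(z)\ge1/2$ and is exposed in at least $n$ rounds. Then any tuner with $\mathbb EM_T\le qn/32$ under both $f_0$ and $f_1$ has $\mathbb ER_T\ge qcn/640$ under one of them.*

*Proof.* Fix such an $h$ and $z$, and let $W$ count the starts in family 1. A feasible family-0 configuration earns at least $1/16$, so each trial has regret at least $1/16$.

Under $f_0$, a feasible family-1 run loses at least $c/(16(1+c))\ge c/20$ against the same size in family 0. Hence $20R_T/c+M_T\ge W$.

Under $f_1$, the configuration $(z,1)$ is feasible and earns at least $(1-c)F(z)/\pi_t(z)$. When $z$ is exposed, a feasible family-0 run therefore loses at least $3c/16$. Hence $20R_T/c+M_T\ge(n-W)_+$.

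Apply Lemma 5.1 and average over $h$. The two expectations of $20R_T/c+M_T$ sum to at least $qn/8$, and the misses account for at most half of this. □

### 5.2 The Trade-off between Regret and Misses

**Theorem 5.3.** *For each price class of Table 1 there are constants $\varepsilon,\varepsilon'>0$, depending at most on $m$, with the following property. Let $T$ be large and $1\le M\le\varepsilon T$. There are a catalog in $\mathbb R^2$ with a wide seed, prices in the class, a law for $h$, and two speed functions, satisfying Model A with $A=2$, $B=4$, $\omega=1/2$ and $\rho=P=10$, such that any tuner with $\mathbb EM_T\le M$ under both functions has*
$$\mathbb ER_T\ge\varepsilon'\min\{\Psi_T,\ T/\sqrt M\}$$
*under one of them.*

*Proof.* Set
$$N=\max\Big\{1,\Big\lfloor\varepsilon\min\Big\{\frac{\Psi_T^2}T,\frac TM\Big\}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac TN\Big\rfloor,\qquad b=\sqrt{\frac NT},\qquad c=Nb.$$
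Since $\Psi_T\le T^{2/3}$, we have $c\le1/20$ for small $\varepsilon$ and large $T$. Let $I=\lfloor1/(20c)\rfloor$.

*First, the catalog.* Take $o=0\in\mathbb R$. For $0\le i<I$ and $0\le j<N$, choose $z_{ij}>0$ with
$$F(z_{ij})=\tfrac12e^{(iN+j)b}.$$
Add the seed sizes $l/(2\nu)$ for $0\le l\le\nu$. These have $F>3/5$. Let $h$ be uniform on $[1/2,3/5]$. The windows of the $z_{ij}$ are disjoint and lie in this interval. Their total probability is at least $5INb\ge1/8$.

*Second, the prices.* Split time into $N$ consecutive blocks of length at least $n$. Seed sizes always have $\pi_t=8$. In block $j$, let
$$\pi_t(z_{i'j'})=e^{7ci'}a_{jj'},$$
where the numbers $a_{jj'}\in[1,2]$ satisfy $a_{jj'}\ge e^{7c}a_{jj}$ for $j'\ne j$. We choose them according to the price class.

For the last two classes, take $a_{jj}=1$ and all other entries equal to $e^{7c}$. Since $e^{7c}\le1+9c$, the total variation is at most $14c(N-1)$. In the variation class this is at most $V$, because either $N=1$ or $cN=N^{5/2}/\sqrt T\le\varepsilon^{5/2}V$.

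For $m$ resources, choose $N$ points $w_j$ of the probability simplex in $\mathbb R^m$ with $|w_j-w_{j'}|^2\ge27c$. They exist by a volume bound, because either $N=1$ or $Nc^{(m-1)/2}\le\varepsilon$. Put $\zeta_j=\frac12(3+|w_j|^2)\mathbf 1-w_j\in[1,2]^m$ and
$$a_{jj'}=\langle w_j,\zeta_{j'}\rangle=\tfrac12\big(3-|w_j|^2+|w_j-w_{j'}|^2\big).$$
Then $a_{jj'}/a_{jj}\ge1+9c\ge e^{7c}$ for $j'\ne j$. These prices are linear in $m$ resources. The billed vector of $(z_{ij},s)$ is $(1+cs)e^{7ci}\zeta_j$, and that of a seed configuration is $8(1+cs)\mathbf 1$.

*Third, $z_{ij}$ is exposed throughout block $j$.* A faster size $z_{i'j'}$ has either $i'>i$, or $i'=i$ and $j'>j$. With $D=\max\{1,i'-i\}$, it is faster by a factor at most $e^{2cD}$ and dearer by a factor at least $e^{7cD}$. The required inequality follows from $e^{-5c}\le1-4c$. A seed size has $F/\pi_t\le1/8$, whereas $(1-4c)F(z_{ij})/\pi_t(z_{ij})\ge0.8/(4e^{0.35})>1/8$.

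*Finally,* apply Lemma 5.2 with $q=1/8$. Since $n\ge M/(2\varepsilon)$, its condition on misses holds for $\varepsilon\le1/512$. The regret is at least $cn/5120$, and
$$cn\ge\tfrac12\sqrt{NT}\ge\tfrac12\sqrt{\varepsilon/2}\,\min\{\Psi_T,T/\sqrt M\}.\qquad\square$$

### 5.3 Regular Grids

The catalog above was built for the proof. We now obtain the same rate on a regular grid, with prices linear in the machine size within each family.

Fix $m\ge2$ and $\alpha\in(0,1]$, and put $\tau=T^{-1/(3m+1)}$. Call vectors $w_1,\dots,w_T$ in the probability simplex *spread* if every point of the simplex is within distance $\tau$ of at least $\alpha T\tau^{m-1}$ of them. For $m=2$ and large $T$, the linear drift $w_t=(t/T,\,1-t/T)$ is spread with $\alpha=1/2$.

**Theorem 5.4.** *There is $\varepsilon=\varepsilon(m,\alpha)>0$ such that the following holds for large $T$ and every spread sequence. There is a Model A instance of the form (12), with*
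$$Z=\delta\mathbb Z^m\cap[1,2]^m,\qquad \pi_t(z)=\langle w_t,z\rangle,$$
*with a wide seed, and with $h$ uniform on an interval depending only on $m$. On this instance, any tuner with $\mathbb EM_T\le\varepsilon T^{(2m+2)/(3m+1)}$ under both speed functions has $\mathbb ER_T\ge\varepsilon T^{2m/(3m+1)}$ under one of them.*

*Proof.* Let $c=\tau^2$, $b=\tau^{m+1}$ and $\delta^m=b/\lambda$, where $\lambda>0$ is a small constant depending on $m$. Put $\eta=1/(50m)$ and
$$O=[\tfrac32,\tfrac32+\tfrac\eta2]^m,\qquad Y=Z\cap[\tfrac32-\tfrac{3\eta}2,\tfrac32-\eta]^m .$$
The center $o$ will lie in $O$, so that $o-z\in[\eta,2\eta]^m$ for all $z\in Y$. Let $h$ be uniform on $[e^{-2m\eta^2},e^{-m\eta^2/8}]$. For large $T$, this interval contains the windows of all $z\in Y$. The seed $(Z\cap O)\times\{0,1\}$ is feasible, and it is wide with $\omega=\eta/8$.

*First, we choose the center.* Call $z\in Y$ *good* if both conditions hold:

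(i) no nonzero $v\in\delta\mathbb Z^m$ satisfies $|v|^2/2\le\langle o-z,v\rangle<c$;

(ii) no other $z'\in Y$ satisfies $|\log F(z')-\log F(z)|\le b$.

Draw $o$ uniformly from $O$. For $v\ne0$, the variable $\langle o,v\rangle$ has density at most $C_m/|v|$. We also have
$$\log F(z+v)-\log F(z)=\langle o-z,v\rangle-|v|^2/2.\tag{13}$$
For $m\ge2$, the sum of $1/|v|$ over the lattice vectors with $0<|v|\le r$ is at most $C_m\delta^{-m}r^{m-1}$. A vector violating (i) has length at most $\sqrt{2c}$, and $Y$ has diameter at most 1. By a union bound, $z$ fails to be good with probability at most
$$C_m\delta^{-m}\big(c^{(m+1)/2}+b\big)=2C_m\lambda .$$
Choose $\lambda$ so that this is at most $1/2$. Fix $o$ for which at least half of $Y$ is good.

By (ii), the windows of the good points are disjoint. Each has length at least $b/2$, and $|Y|\ge(\eta/(4\delta))^m$. So their total probability is at least a constant $q(m)>0$.

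*Second, good points are often exposed.* Let $z$ be good and put $\hat w=(o-z)/\|o-z\|_1$, noting that $\|o-z\|_1\le1/25$. Consider a round with $|w_t-\hat w|\le\tau$. Let $z+v\in Z$ be faster than $z$, and write $\vartheta=\langle o-z,v\rangle$. By (13), $|v|^2<2\vartheta$, and hence $\vartheta\le2|o-z|^2\le1$. By (i), $\vartheta\ge c$. Therefore
$$\langle w_t,v\rangle\ge25\vartheta-\sqrt{2c\vartheta}\ge20\vartheta .$$
Since $\pi_t(z)\le2$, the price rises by a factor at least $1+10\vartheta$. The speed rises by a factor at most $e^\vartheta\le1+2\vartheta$. The ratio of these factors is at most $(1+2c)/(1+10c)\le1-4c$, so $z$ is exposed.

*Finally,* each good point is exposed in at least $n=\lfloor\alpha T\tau^{m-1}\rfloor=\lfloor\alpha b^{-2}\rfloor$ rounds. Lemma 5.2 gives the result, because $b^{-2}=T^{(2m+2)/(3m+1)}$ and $cb^{-2}=T^{2m/(3m+1)}$. □

### 5.4 The Gaussian-Process Prior

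**Theorem 5.5.** *In Model B with $d=1$ and $h=1$, for large $T$ there are a catalog of size $O(T^{1/3})$ in $[-1,2]$, a wide seed, and prices in $[1,10]$, such that every tuner has $\mathbb E[R_T+M_T]=\Omega(T^{2/3})$.*

*Proof.* Let $N=\lceil(16T)^{1/3}\rceil$, $b=4/N$ and $n=\lfloor T/(N+1)\rfloor$, so that $nb^2\le1$. The seed is $\{-l/\nu:0\le l\le\nu\}$. The other configurations are $y_j=1+j/N$ for $0\le j\le N$. Split time into consecutive blocks $0,\dots,N$ of length at least $n$. In block $j$, configuration $y_j$ has price 1, configuration $0$ has price 4, and all others have price 10.

Let $\mathcal A$ be the event that all of the following hold:

- $f<3/2$ on $[-1,2]$ and $f>1$ on $[-1,0]$;
- $|f'|<1$ on $[1,2]$ and $f(1)<1<f(2)$.

This is a nonempty open subset of $C^1[-1,2]$. The support of a centered Gaussian measure is the closure of its Hilbert space [22]. Here that space contains every polynomial times $e^{-x^2/2}$, so it is dense in $C^1[-1,2]$. Thus $\Pr(\mathcal A)$ is a positive constant.

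Let $g(x)=xe^{-x^2/2}$. It has $\|g\|_k=1$, vanishes at $0$, is nonpositive on the seed, and exceeds $1/4$ on $[1,2]$. Fix $f\in\mathcal A$, and let $j$ be the first index with $f(y_j)\ge1$. Then $f(y_j)<1+1/N$. Under $f-bg$, the seed is feasible, the points $y_0,\dots,y_j$ are infeasible, and all speeds are below 2.

Let $W$ count the starts of configurations other than $0$ up to the end of block $j$. Under $f-bg$, each of these is a miss or has regret at least $1/4-1/5$. Under $f$, each start of $0$ in block $j$ has regret at least $5/8$. Write $\ell(f)=\mathbb E[20R_T+M_T\mid f]$. Lemma 5.1 gives
$$\ell(f)+\ell(f-bg)\ge n/8\qquad\text{for }f\in\mathcal A .$$

The laws of $f$ and $f-bg$ have relative entropy $b^2/2$, so their total variation distance is at most $b/2$. Hence $2\Pr\{\ell(f)\ge n/16\}\ge\Pr(\mathcal A)-b/2$, which gives $\mathbb E\ell(f)=\Omega(n)$. □

With failure probability $1/T$, the guarantee stated in [1, Theorem 4.2] would give $\mathbb E[R_T+M_T]=\tilde O(\sqrt T)$ on this instance. So no algorithm satisfies it, even with exact price forecasts, a wide seed and early abort.

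## 6 CONCLUSION

For the squared exponential kernel with a wide seed and a random deadline, we have found the optimal regret exponent for three classes of prices and for every budget of misses from $1$ to $\varepsilon T$. Understudy attains the exponents for a negligible budget by sorting the catalog once per round.

Our results have two main limitations. The factors hidden in $T^{o(1)}$ are large, so the bounds describe long horizons and do not predict the first twenty runs. Under the Gaussian-process prior, we have matched the upper bound only for unrestricted prices. The optimal Bayesian exponent for $m\ge2$ resources may be smaller than $2m/(3m+1)$ and remains open.

## A PROOF OF LEMMA 3.1

*Resources.* Draw $\zeta$ uniformly from $[-1,P+1]^m$, and let $S=\{x:|\psi(x)-\zeta|\le1\}$. Fix $(y,t)$, and put $\hat w=w_t/|w_t|$ and $c'=c/(P\sqrt m)$. Suppose that
$$|\zeta-\psi(y)|\le1\qquad\text{and}\qquad\langle\hat w,\zeta-\psi(y)\rangle\le c'-1 .$$
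Then $y\in S$, and every $x\in S$ has
$$\langle\hat w,\psi(x)\rangle\le\langle\hat w,\zeta\rangle+1\le\langle\hat w,\psi(y)\rangle+c'.$$
Since $|w_t|\le P\sqrt m$, the set $S$ captures $(y,t)$. These $\zeta$ form a cap of height $c'$ in a unit ball. Its volume is at least a constant times $c^{(m+1)/2}$, which gives the bound on $L(c)$.

In (3), use the second term for $c\le T^{-2/(3m+1)}$ and the first term otherwise. Both are then $O(T^{2m/(3m+1)})$.

*Variation.* Split time greedily into blocks in which every price function is within $c/3$ of the first one. There are at most $1+3V/c$ blocks. Choose a block uniformly, let $\bar p$ be its first price function, and draw $v$ uniformly from $[1,P+1]$. The set $\{\bar p\le v\}$ captures $(y,t)$ whenever $t$ is in the block and $\bar p(y)\le v\le\bar p(y)+c/3$. This gives the bound on $L(c)$.

It follows that $\sqrt{cL(c)T}=O(\sqrt T+\sqrt{VT/c})$. Moreover,
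$$\min\{\sqrt{VT/c},\ c^{1/3}T^{2/3}\}\le(VT/c)^{1/5}(c^{1/3}T^{2/3})^{3/5}=V^{1/5}T^{3/5},$$
and $\sqrt T\le V^{1/5}T^{3/5}$ when $V\ge T^{-1/2}$. □

## B PROOF OF LEMMA 4.2

Suppose that $n>20\gamma$. By truncating, we may take $n=\lfloor20\gamma\rfloor+1\le T$. Observe each $y_i$ exactly $b^{-2}$ times, in order. This uses at most $T^2$ observations.

Let $v_i$ be the posterior variance at $y_i$ after the observations at $y_1,\dots,y_{i-1}$. By (4) and $i-1\le\kappa^2$,
$$v_i\ge\frac{g_i(y_i)^2}{\|g_i\|_k^2+b^{-2}\sum_{j<i}g_i(y_j)^2}\ge\frac{b^2/4}{1+(i-1)/\kappa^2}\ge\frac{b^2}8 .$$
The chain rule for information gain now gives
$$\gamma\ge\frac12\sum_{i=1}^n\log(1+v_i/b^2)\ge\frac n2\log\frac98>\frac n{20},$$
which is a contradiction. □

## C PROOF OF LEMMA 4.3

Let $s=\max_{\mathcal X_0}\sigma_t\ge T^{-1/2}$. Fix $x\in\mathcal X$, and let $g$ attain the maximum in (4) at $x$. Then $|g|\le s$ on the seed. Expanding the SE kernel in monomials gives
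$$e^{|y|^2/2}g(y)=\sum_{\alpha\in\mathbb N^d} a_\alpha\frac{y^\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha a_\alpha^2\le1 .$$

Let $Q$ be the part of this series of total degree at most $\nu$. By Cauchy–Schwarz, the remainder on $\mathcal X$ is at most $(\sum_{j>\nu}A^{2j}/j!)^{1/2}$. Since $\nu!=T^{2-o(1)}$, this is at most $T^{-1/2}\le s$ for large $T$. Hence $|Q|\le(e^{A^2/2}+1)s$ on the seed.

Consider $\nu+1$ nodes in $[-A,A]$ at mutual distance at least $\omega/\nu$. At any point of $[-A,A]$, the absolute values of their Lagrange polynomials sum to at most
$$\sum_{i=0}^\nu\frac{(2A)^\nu}{(\omega/\nu)^\nu\, i!\,(\nu-i)!}=\frac{(4A\nu/\omega)^\nu}{\nu!}\le\Lambda:=\max\{1,4eA/\omega\}^\nu .$$
Interpolate $Q$ in each coordinate for which $G_i$ is such a set of nodes. Keep every other coordinate at its value in $x$, which belongs to $G_i$. This gives $|Q(x)|\le\Lambda^d(e^{A^2/2}+1)s$, and therefore
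$$\sigma_t(x)=g(x)\le\Lambda^d(e^{A^2/2}+2)\,s .$$
Since $\nu=o(\log T)$, the factor $\kappa_0=\Lambda^d(e^{A^2/2}+2)$ is $T^{o(1)}$. □
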